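\documentclass[onecolumn,12pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}[2]{D(#1\|#2)}
\newcommand{\WADD}[1]{\mathrm{WADD}(#1)}
\newcommand{\la}{\lvert\log\alpha\rvert}
\newcommand{\loo}{\widehat{p}^{\,n,k}_{-i}}
\newcommand{\htau}{\widehat{\tau}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Optimality of the Leave-one-out CuSum Test:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quickest detection of a change from a known density to an unknown one is studied for the leave-one-out (LOO) CuSum test of Liang and Veeravalli. Their 2022 optimality theorem is shown to be false as stated: under its hypotheses, both the false alarm guarantee and the delay formula can fail. A short, self-contained proof of a corrected theorem is given. The upper bound on the delay needs only that the Kullback--Leibler loss of the estimator tend to zero, with no rate and no variance condition. Optimality then follows from a pre-change tail condition that is also necessary to first order. The corrected theorem contains the version later given by the same authors. The tail condition is verified for kernel estimators when the pre-change density has moments of all orders.
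\end{abstract}

\section{Introduction}

In quickest change detection (QCD), observations are monitored until there is enough evidence that their distribution has changed. When the pre- and post-change densities $p_0$ and $p_1$ are known, the smallest worst-case delay at false alarm rate $\alpha$ is asymptotic to $\la/\KL{p_1}{p_0}$ \cite{lorden}. A natural aim is to reach this delay without knowing $p_1$.

For parametric $p_1$, generalized likelihood ratio tests do so \cite{lorden,lai}. A second approach scores each observation with a density estimated from earlier observations only, so that the estimated likelihood ratio is a martingale before the change. It is developed for parametric models in \cite{lordenpollak}, and for non-parametric ones in \cite[Sec.~IV]{lv2} and \cite{halme}. General conditions for the existence of a first-order optimal detector are given in \cite{ramdas}.

Liang and Veeravalli \cite{lv1} instead score each observation with a density estimated from all the other observations in a window. The results above do not cover this leave-one-out (LOO) CuSum test. The main theorem of that paper \cite[Thm.~III.3]{lv1} asserts that the test is first-order optimal whenever the estimator obeys polynomial bounds on its Kullback--Leibler (KL) loss and on a variance. The delay analysis balances two auxiliary sequences against these rates, in two separate cases. The closest later work is by the same authors. In \cite[Thm.~III.3]{lv2} they keep polynomial first and second moment bounds, change the threshold, and add a pre-change moment hypothesis. We know of no simpler treatment of this test, and of no earlier counterexample to the original statement.

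\emph{The original statement is false, so we do not prove it as printed.} We establish the following instead.
\begin{enumerate}
\item The delay bound of \cite{lv1} holds as soon as the KL loss tends to zero. The reason is that the normalized statistic then converges in $L^1$, so one use of Markov's inequality replaces the variance condition, the auxiliary sequences and the case analysis.
\item The delay formula of \cite{lv1} holds whenever the test meets the false alarm constraint, and a pre-change tail bound suffices for that. This yields \cite[Thm.~III.3]{lv2} in full, under weaker hypotheses. The proof, including the lower bound, relies only on the law of large numbers and standard inequalities.
\item Some added hypothesis is unavoidable. Two counterexamples satisfy all the assumptions of \cite{lv1}, and one of them uses the kernel estimator proposed there.
\item For kernel estimators and light-tailed $p_0$, the tail bound holds with a threshold asymptotic to $\la$.
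\end{enumerate}

Section~\ref{sec:est} contains the one estimate needed for the density estimator. Section~\ref{sec:qcd} completes the proof of the corrected theorem. Section~\ref{sec:ex}, on which that proof does not depend, treats items 3 and 4. Section~\ref{sec:concl} concludes.

\section{Leave-one-out Density Estimators}
\label{sec:est}

All densities are taken with respect to a fixed measure $\mu$ on $\R^d$, and $\KL{p}{g}:=\int p\log(p/g)\,d\mu$. Consider a window $X_k,\dots,X_n$ of length $\ell=n-k+1\ge2$. For $k\le i\le n$, a LOO estimator $\loo$ is a probability density computed from the observations in the window other than $X_i$. Write $\mathrm{E}_p$ and $\mathrm{V}_p$ for mean and variance when the observations are i.i.d.\ with density $p$, and set
\[
U_i:=\log\frac{p(X_i)}{\loo(X_i)},\qquad
\eps_\ell:=\sup\,\mathrm{E}_p\big[\KL{p}{\loo}\big],
\]
where the supremum is over all windows of length $\ell$ and all $i$ in the window. The assumptions of \cite{lv1} are that the law of $\loo$ does not depend on $i$ and that, for large $\ell$,
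\begin{equation}\label{eq:old}
\eps_\ell\le C_1(\ell-1)^{-\beta_1},\qquad
\mathrm{V}_p\Big(\sum_{i=k}^nU_i\Big)\le C_2\,\ell^{\beta_2},
\end{equation}
with $\beta_1>0$ and $1<\beta_2<2$. We assume only
\begin{equation}\label{eq:kl}
\eps_\ell\to0\quad\text{as }\ell\to\infty.
\end{equation}
This suffices because the mean of a log-likelihood ratio controls its absolute mean. The inequality goes back to Pinsker and appears in this form in Barron \cite{barron}.

\begin{lemma}\label{lem:abs}
In every window of length $\ell$, we have $\mathrm{E}_p|U_i|\le\eps_\ell+\sqrt{2\eps_\ell}$.
\end{lemma}

\begin{proof}
Let $g$ be a density and $D=\KL{p}{g}$. Since $|u|=u+2(-u)^+$ and $p\log(g/p)\le g-p$,
\[
\int p\,\Big|\log\frac pg\Big|\,d\mu\le D+2\int(g-p)^+d\mu=D+\int|g-p|\,d\mu\le D+\sqrt{2D},
\]
where the last step is Pinsker's inequality. Apply this to $g=\loo$, which is independent of $X_i$, and average using Jensen's inequality.
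\end{proof}

The standard example, for Lebesgue measure $\mu$, is the LOO kernel density estimator (KDE)
\begin{equation}\label{eq:kde}
\loo(x)=\frac1{\ell-1}\sum_{\substack{j=k\\ j\ne i}}^nK_h(x-X_j),\qquad K_h(x):=h^{-d}K(x/h),
\end{equation}
where $K$ is a probability density and $h=h_\ell>0$.

\section{QCD with LOO Estimators}
\label{sec:qcd}

Under $\Prob_\nu$ the observations $X_1,X_2,\dots$ are independent, with density $p_0$ before time $\nu$ and density $p_1$ from time $\nu$ on. Under $\Prob_\infty$ no change occurs. Let $\mathcal F_n=\sigma(X_1,\dots,X_n)$, and let
\[
Z_i:=\log\frac{p_1(X_i)}{p_0(X_i)},\qquad I:=\KL{p_1}{p_0}\in(0,\infty).
\]
After the change the $Z_i$ are i.i.d.\ and integrable with mean $I$. The two conditions of Lai on their partial sums, assumed in \cite[(12), (13)]{lv1}, therefore hold automatically by the strong law of large numbers. Limits involving $\alpha$ are taken as $\alpha\to0$.

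\subsection{The Classical Lower Bound}

Lorden's problem is to minimize
\[
\WADD{\tau}:=\sup_{\nu\ge1}\operatorname*{ess\,sup}\E_\nu\big[(\tau-\nu+1)^+\,\big|\,\mathcal F_{\nu-1}\big]
\]
over the class $\mathcal C_\alpha$ of stopping times with $\E_\infty\tau\ge1/\alpha$. The next bound is due to Lorden \cite{lorden}. We prove it by the change of measure used by Lai \cite{lai}, summed over all change-points.

\begin{lemma}\label{lem:lower}
$\inf_{\tau\in\mathcal C_\alpha}\WADD{\tau}\ge(1-o(1))\la/I$.
\end{lemma}

\begin{proof}
Fix $J'>J>I$ and let $\ell=\lfloor\la/J'\rfloor$. By the law of large numbers, $r:=\Prob_1\{Z_1+\dots+Z_\ell>\ell J\}\to0$. Take $\tau\in\mathcal C_\alpha$ with $W:=\WADD{\tau}<\infty$. For each integer $t\ge0$,
\begin{align*}
e^{\ell J}\,\Prob_\infty\{t<\tau\le t+\ell\}
&\ge\Prob_{t+1}\Big\{t<\tau\le t+\ell,\ \sum_{i=t+1}^{t+\ell}Z_i\le\ell J\Big\}\\
&\ge(1-W/\ell-r)\,\Prob_\infty\{\tau>t\}.
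\end{align*}
The first step is a change of measure on $\mathcal F_{t+\ell}$. The second is Markov's inequality given $\mathcal F_t$, on which $\Prob_{t+1}$ and $\Prob_\infty$ agree. Over $t\ge0$, the probabilities on the left sum to at most $\ell$, and those on the right sum to $\E_\infty\tau\ge1/\alpha$. Hence $1-W/\ell-r\le\alpha\ell e^{\ell J}\to0$, so $W\ge(1-o(1))\ell$ uniformly in $\tau$. Let $J'\downarrow I$.
\end{proof}

\subsection{The LOO-CuSum Test}

With threshold $b=b_\alpha$ and window size $m=m_\alpha$, the test of \cite{lv1} is
\[
\htau:=\inf\Big\{n\ge2:\max_{\max(1,n-m)\le k<n}S_{k,n}\ge b\Big\},\qquad
S_{k,n}:=\sum_{i=k}^n\log\frac{\loo(X_i)}{p_0(X_i)}.
\]
We allow any parameters such that
\begin{equation}\label{eq:par}
b_\alpha\sim\la,\qquad\liminf m_\alpha/\la>1/I.
\end{equation}
This includes those of \cite{lv1}, where $b_\alpha=\la+\log(8m_\alpha)$ and $\log m_\alpha=o(\la)$.

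For $2\le\ell\le m+1$, define the event
\[
H_{k,\ell}:=\Big\{\max_{k<n<k+\ell}S_{k,n}\ge b\Big\}.
\]
It depends only on $X_k,\dots,X_{k+\ell-1}$, and it forces $\htau\le k+\ell-1$. The events $H_{\nu,\ell},H_{\nu+\ell,\ell},\dots$ are thus independent of one another and of $\mathcal F_{\nu-1}$. Comparing the index of the first one that occurs with a geometric variable, as in \cite{lai,lv1}, gives
\begin{equation}\label{eq:block}
\WADD{\htau}\le\frac{\ell}{\inf_{k\ge\nu\ge1}\Prob_\nu(H_{k,\ell})},\qquad
\E_\infty\htau\le\frac{\ell}{\inf_{k\ge1}\Prob_\infty(H_{k,\ell})}.
\end{equation}

Lemma~\ref{lem:fa} below controls false alarms, Lemma~\ref{lem:delay} controls the delay, and Theorem~\ref{thm:opt} combines them with the lower bound.

\begin{lemma}\label{lem:fa}
We have $\htau\in\mathcal C_\alpha$ provided that
\begin{equation}\label{eq:tail}
q:=\sup_{k\ge1}\Prob_\infty\Big\{\max_{k<n\le k+m}S_{k,n}\ge b\Big\}\le\frac\alpha2.
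\end{equation}
\end{lemma}

\begin{proof}
A union bound over $k\le t$ gives $\Prob_\infty\{\htau\le t\}\le t\alpha/2$ for all real $t\ge0$. Hence $\E_\infty\htau\ge\int_0^{2/\alpha}(1-t\alpha/2)\,dt=1/\alpha$.
\end{proof}

\begin{remark}
Condition \eqref{eq:tail} is nearly necessary. If the estimation rule is invariant under time shifts, then \eqref{eq:block} gives $\E_\infty\htau\le(m+1)/q$, so $\htau\in\mathcal C_\alpha$ forces $q\le(m+1)\alpha$. For the window sizes of \cite{lv1}, this reads $q\le\alpha^{1-o(1)}$.
\end{remark}

\begin{lemma}\label{lem:delay}
If \eqref{eq:kl} holds for $p=p_1$ and \eqref{eq:par} holds, then $\WADD{\htau}\le(1+o(1))\la/I$.
\end{lemma}

\begin{proof}
Fix $J\in(0,I)$ so close to $I$ that $\ell:=\lceil b/J\rceil\le m$ for small $\alpha$. For $k\ge\nu$ and $n=k+\ell-1$, we have $S_{k,n}=\sum_{i=k}^n(Z_i-U_i)$. By Markov's inequality and Lemma~\ref{lem:abs},
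\[
\Prob_\nu\{S_{k,n}<b\}\le\frac{\E_\nu|S_{k,n}/\ell-I|}{I-J}
\le\frac{\E_1\big|\ell^{-1}\sum_{i=1}^\ell Z_i-I\big|+\eps_\ell+\sqrt{2\eps_\ell}}{I-J}.
\]
The right side does not depend on $k$ or $\nu$, and it tends to zero by \eqref{eq:kl} and the $L^1$ law of large numbers. So \eqref{eq:block} gives $\WADD{\htau}\le(1+o(1))\la/J$. Let $J\uparrow I$.
\end{proof}

\begin{theorem}\label{thm:opt}
Let \eqref{eq:kl} hold for $p=p_1$, and let \eqref{eq:par} hold. Then
\begin{equation}\label{eq:always}
\inf_{\tau\in\mathcal C_\alpha}\WADD{\tau}\sim\frac{\la}{I},\qquad
\WADD{\htau}\le(1+o(1))\frac{\la}{I}.
\end{equation}
If also \eqref{eq:tail} holds for all small $\alpha$, then $\htau\in\mathcal C_\alpha$ for these $\alpha$, and
\begin{equation}\label{eq:opt}
\inf_{\tau\in\mathcal C_\alpha}\WADD{\tau}\sim\WADD{\htau}\sim\frac{\la}{\KL{p_1}{p_0}}.
\end{equation}
More generally, \eqref{eq:opt} holds whenever $\htau\in\mathcal C_{\alpha'}$ for some $\alpha'=\alpha^{1+o(1)}$.
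\end{theorem}

\begin{proof}
Consider first the test with $\loo\equiv p_1$, $m=\lceil2\la/I\rceil$ and $b=\log(2m/\alpha)$. It has $\eps_\ell=0$ and $\E_\infty e^{S_{k,n}}\le1$, so $q\le me^{-b}=\alpha/2$. Lemmas~\ref{lem:fa} and~\ref{lem:delay} for this test, together with Lemma~\ref{lem:lower}, give the first part of \eqref{eq:always}. For the given test, Lemma~\ref{lem:delay} gives the second part, Lemma~\ref{lem:fa} gives membership in $\mathcal C_\alpha$, and Lemma~\ref{lem:lower} at level $\alpha$ or $\alpha'$ gives \eqref{eq:opt}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:opt} contains \cite[Thm.~III.3]{lv2}. The hypotheses there imply \eqref{eq:kl}, \eqref{eq:par} and, for some $\varsigma>0$ and all large $b$,
\begin{equation}\label{eq:moment}
\sup_{k\ge1}\E_\infty\Big[\max_{k<n\le k+m}e^{S_{k,n}}\Big]\le b^\varsigma.
\end{equation}
The threshold there solves $b-\varsigma\log b=\la+\log8$, so Markov's inequality gives $q\le b^\varsigma e^{-b}=\alpha/8$.
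\end{remark}

\section{Counterexamples and Kernel Estimators}
\label{sec:ex}

In \cite[(21)]{lv1} it is claimed that $q\le me^{-b}$ for every LOO estimator, which would imply \eqref{eq:tail} at the threshold used there. That calculation replaces the product $e^{S_{k,n}}$ by a sum of its factors. Each factor has mean at most one under $\Prob_\infty$, but the factors are dependent, and their product can have a much larger mean.

\subsection{Failure of the Original Statement}

Both examples below have $0<I<\infty$, and both apply one symmetric rule to the retained observations, so the law of $\loo$ does not depend on $i$. In each we show that
\begin{equation}\label{eq:second}
\mathrm{E}_{p_1}U_i^2=O(\ell^{-\gamma})\quad\text{for some }\gamma\in(0,1).
\end{equation}
By Cauchy--Schwarz, this gives \eqref{eq:old} with $\beta_1=\gamma/2$ and $\beta_2=2-\gamma$. With the threshold and window size of \cite{lv1}, every hypothesis of \cite[Thm.~III.3]{lv1} is then met.

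The first example violates both conclusions of that theorem. It adapts a device from hat-guessing puzzles (see, e.g., \cite{hats}): if all players guess their own numbers by assuming the same total, they are all right at once.

\begin{proposition}\label{prop:digits}
Let $p_0$ be uniform on $[0,1)$ and $p_1$ uniform on $[0,\frac12)$, so that $I=\log2$. There is an estimator satisfying \eqref{eq:second} such that, under \eqref{eq:par}, both $\E_\infty\htau$ and $\WADD{\htau}$ are at most $(1+o(1))\la/\log5$.
\end{proposition}

\begin{proof}
Let $a_\ell(x)$ be the $\ell$-th decimal digit of $x$. Under $\Prob_\infty$ and every $\Prob_\nu$, the digits $a_\ell(X_j)$, for $\ell\ge2$ and $j\ge1$, are independent and uniform. Put $t_\ell=\lfloor9\ell/2\rfloor$. By the local limit theorem for lattice variables \cite[Sec.~3.5]{durrett}, a sum $T_\ell$ of $\ell$ such digits satisfies
\begin{equation}\label{eq:llt}
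\max_t\Prob\{T_\ell=t\}\le C\ell^{-1/2},\qquad\Prob\{T_\ell=t_\ell\}\ge c\,\ell^{-1/2},
\end{equation}
with constants $c,C>0$.

In a window of length $\ell$, let $r_i=t_\ell-\sum_{j\ne i}a_\ell(X_j)$. If $r_i\in\{0,\dots,9\}$, use the density
\[
\loo(x)=\tfrac12+5\cdot\mathbf 1\{a_\ell(x)=r_i\},\qquad x\in[0,1).
\]
Otherwise use the histogram equal to $2(N+1)/(\ell+1)$ on $[0,\frac12)$ and to $2(\ell-N)/(\ell+1)$ on $[\frac12,1)$, where $N$ counts the retained observations in $[0,\frac12)$. Under $p_1$, the first case has probability $O(\ell^{-1/2})$ by \eqref{eq:llt} and gives $|U_i|\le\log4$. The second gives $U_i=\log(1+1/\ell)$. So \eqref{eq:second} holds with $\gamma=1/2$.

Fix $k$ and let $B_\ell=\{\sum_{j=k}^{k+\ell-1}a_\ell(X_j)=t_\ell\}$. On $B_\ell$ we have $r_i=a_\ell(X_i)$ for every $i$ in the window, so $S_{k,k+\ell-1}=\ell\log5.5$. The events $B_\ell$ use different decimal places and are therefore independent. Let $L=\lfloor b/\log5\rfloor$, which is at most $m$ for small $\alpha$. Under $\Prob_\infty$ and every $\Prob_\nu$, the event $H_{k,L}$ fails with probability at most
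\[
\prod_{b/\log5.5\,\le\,\ell\,\le\,L}\big(1-c\,\ell^{-1/2}\big)\longrightarrow0.
\]
Now apply \eqref{eq:block} with block length $L$.
\end{proof}

The false alarm guarantee also fails, by a power of $\alpha$, for an ordinary KDE.

\begin{proposition}\label{prop:cauchy}
Let $p_0(x)=K(x)=1/(\pi(1+x^2))$ on $\R$, let $p_1$ be uniform on $[0,1]$, and let $h_\ell=(\ell-1)^{-1/5}$. Then the estimator \eqref{eq:kde} satisfies \eqref{eq:second}, but $\E_\infty\htau\le\alpha^{-3/4+o(1)}$ under \eqref{eq:par}.
\end{proposition}

\begin{proof}
Work first under $p_1$, and take $x\in(0,1)$. The estimate $\loo(x)$ has variance at most $1/((\ell-1)h)\le h$. Its absolute bias is
\[
\int_{y\notin[0,1]}K_h(x-y)\,dy\le\min\Big\{1,\frac h{\min(x,1-x)}\Big\}.
\]
Integrating over $x$ gives $\mathrm{E}_{p_1}(\loo(X_i)-1)^2\le5h$. Moreover $\loo(x)\ge h/(2\pi)$, and
\[
|\log u|\le2\log(2\pi/h)\,|u-1|\qquad\text{for }u\ge h/(2\pi),
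\]
as one sees by treating $u\ge\frac12$ and $u<\frac12$ separately. Thus $\mathrm{E}_{p_1}U_i^2\le20h\log^2(2\pi/h)=O(\ell^{-1/6})$.

For a window of length two, $h=1$ and
\[
e^{S_{k,k+1}}=\frac{(1+X_k^2)(1+X_{k+1}^2)}{(1+(X_k-X_{k+1})^2)^2}.
\]
Let $R=\sqrt2\,e^{b/4}$. If $X_k\in[R,2R]$ and $X_{k+1}\in[X_k,X_k+1]$, this ratio is at least $R^4/4=e^b$. That event has $\Prob_\infty$-probability at least $R\,p_0(3R)^2\ge1/(100\pi^2R^3)$. So \eqref{eq:block} with $\ell=2$ gives $\E_\infty\htau=O(e^{3b/4})$.
\end{proof}

\subsection{Kernel Estimators with Light-tailed $p_0$}

The moment condition \eqref{eq:moment} fails for the estimator \eqref{eq:kde} whenever $K$ is symmetric and $p_0$ is positive on $\R^d$, because then
\[
\E_\infty e^{S_{1,2}}=\iint K_h(x-y)^2\,dx\,dy=\infty.
\]
This includes the Gaussian $p_0$ simulated in \cite{lv1,lv2}. The weaker condition \eqref{eq:tail} can still be met.

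\begin{proposition}\label{prop:kde}
Use the estimator \eqref{eq:kde} with $K$ bounded and $\ell h_\ell^d/\log\ell\to\infty$. Suppose that $p_0$ has finite moments of all orders and that $m_\alpha=O(\la)$. Then \eqref{eq:tail} holds for a threshold $b_\alpha\sim\la$ determined by $\alpha$, $m_\alpha$, $p_0$ and the estimator.
\end{proposition}

\begin{proof}
Fix $R\ge1$, and let $w(x)=(1+|x|/R)^{-d-1}$ and $\theta=\|K\|_\infty h^{-d}\int w$. Let $F(1),\dots,F(\ell)$ be independent, with $F(i)$ uniform on $\{1,\dots,\ell\}\setminus\{i\}$. Expanding the product of sums,
\[
A_\ell:=\int\prod_{i=1}^\ell\widehat p^{\,\ell,1}_{-i}(x_i)\,w(x_i)\,dx
=\E\int\prod_{i=1}^\ell K_h(x_i-x_{F(i)})\,w(x_i)\,dx.
\]
Let $N$ be the number of cycles of the directed graph $i\to F(i)$, and choose one root on each cycle. Bound the kernel factor of each root by $\|K\|_\infty h^{-d}$, and bound $w$ by $1$ at every other vertex. The remaining edges form a forest directed towards the roots. Integrating from the leaves inwards gives $A_\ell\le\E\,\theta^N$.

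Distinct directed cycles $\Gamma$ occur independently if they are pairwise disjoint, and cannot all occur otherwise. Expanding the product below therefore gives
\[
\E\,\theta^N\le\E\prod_\Gamma\big(1+\theta\,\mathbf 1\{\Gamma\text{ occurs}\}\big)
\le\prod_\Gamma\big(1+\theta\,\Prob\{\Gamma\text{ occurs}\}\big)\le e^{\theta\,\E N}.
\]
Counting cycles by their length,
\[
\E N=\sum_{j=2}^\ell\frac{\ell(\ell-1)\cdots(\ell-j+1)}{j\,(\ell-1)^j}\le2\log\ell.
\]
Hence $\log A_\ell\le2\theta\log\ell=o(\ell)$.

For $0<s<1$, H\"older's inequality gives
\[
M_\ell(s):=\E_\infty e^{sS_{1,\ell}}\le A_\ell^{\,s}\Big(\int p_0\,w^{-s/(1-s)}\Big)^{(1-s)\ell}<\infty.
\]
The last integral tends to $1$ as $R\to\infty$, by the moment assumption and dominated convergence. So $\limsup_\ell\ell^{-1}\log M_\ell(s)\le0$. It follows that $G_\alpha(s):=1+\sum_{\ell=2}^{m+1}M_\ell(s)$ satisfies $\log G_\alpha(s)=o(\la)$ for each fixed $s$. By Markov's inequality, $q\le e^{-sb}G_\alpha(s)$, so \eqref{eq:tail} holds for
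\[
b_\alpha:=1+\inf_{0<s<1}\frac1s\log\frac{2G_\alpha(s)}\alpha.
\]
Finally, $b_\alpha\ge\la$, and $\limsup b_\alpha/\la\le1/s$ for every $s<1$.
\end{proof}

By Theorem~\ref{thm:opt}, the test with this threshold is first-order optimal for every $p_1$ that satisfies \eqref{eq:kl} and $\liminf m_\alpha/\la>1/I$. Proposition~\ref{prop:cauchy} shows that the moment assumption on $p_0$ cannot be omitted.

\section{Conclusion}
\label{sec:concl}

The delay bound for the LOO-CuSum test follows from KL consistency alone, through $L^1$ convergence of the normalized statistic. False alarm control does not follow from post-change accuracy of the estimator, and the theorem of \cite{lv1} fails for this reason. Under the pre-change tail condition \eqref{eq:tail}, the test is first-order asymptotically optimal.

\begin{thebibliography}{10}

\bibitem{lorden}
G.~Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol.~42, no.~6, pp.~1897--1908, 1971.

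\bibitem{lai}
T.~L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~7, pp.~2917--2929, 1998.

\bibitem{lordenpollak}
G.~Lorden and M.~Pollak, ``Nonanticipating estimation applied to sequential analysis and changepoint detection,'' \emph{Ann. Statist.}, vol.~33, no.~3, pp.~1422--1454, 2005.

\bibitem{lv2}
Y.~Liang and V.~V. Veeravalli, ``Quickest change detection with post-change density estimation,'' arXiv:2311.15128, 2023.

\bibitem{halme}
T.~Halme, H.~V. Poor, and V.~Koivunen, ``Sequential change detection using mixtures of predictive distributions,'' arXiv:2606.05072, 2026.

\bibitem{ramdas}
A.~Ramdas, ``A complete characterization of sequential testability and change detectability in i.i.d.\ models,'' arXiv:2609.05752, 2026.

\bibitem{lv1}
Y.~Liang and V.~V. Veeravalli, ``Quickest change detection with leave-one-out density estimation,'' arXiv:2211.00223, 2022; also in \emph{Proc. IEEE ICASSP}, 2023. Numbering refers to the arXiv version.

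\bibitem{barron}
A.~R. Barron, ``Entropy and the central limit theorem,'' \emph{Ann. Probab.}, vol.~14, no.~1, pp.~336--342, 1986.

\bibitem{hats}
S.~Butler, M.~T. Hajiaghayi, R.~D. Kleinberg, and T.~Leighton, ``Hat guessing games,'' \emph{SIAM J. Discrete Math.}, vol.~22, no.~2, pp.~592--605, 2008.

\bibitem{durrett}
R.~Durrett, \emph{Probability: Theory and Examples}, 5th~ed. Cambridge, UK: Cambridge University Press, 2019.

\end{thebibliography}

\end{document}
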